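\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\L{\mathcal{L}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\dist{{\rm dist}}
\def\diag{{\rm diag}}
\def\Res{{\rm Res}}

\begin{document}
\title{A sharp interval for penalty matrices in self-adaptive ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Toh showed that, on semi-strongly convex problems, the penalty parameter of ADMM may be chosen freely in an explicit interval at every iteration. We ask whether each constraint may have an interval of its own. It may not: the method then diverges on a quadratic program with two constraints. We find the interval that does work, even for full penalty matrices $S_k$. Let $\kappa$ bound the ratio between the curvature of the penalty term and the strong convexity modulus. If the $S_k$ are bounded, uniformly positive definite and satisfy $\tau S_k\preceq S_{k+1}\preceq\rho S_k$ with $\rho/\tau<1+2/\kappa$, then ADMM converges. The changes need not be summable or tend to zero, and no smoothness, rank or error bound condition is needed. The constant $2$ is best possible, however it is divided between increases and decreases. We also treat large but infrequent updates and unbounded penalties, and we obtain sublinear, accelerated and linear rates.
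\end{abstract}

\noindent{\bf keywords:} Adaptive ADMM, Semi-strongly convex, Penalty matrix, Parametric resonance

\section{Introduction}
\subsection{Adaptive ADMM with several penalties}
The subject of this paper is the problem
\begin{equation}\label{prob}
\min\{f(y)+g(z)\mid By+Cz=b\},
\end{equation}
with $B\in\R^{m\times n_1}$, $0\ne C\in\R^{m\times n_2}$ and closed proper convex functions $f$ and $g$. The problem is assumed to be semi-strongly convex: $g$ is strongly convex with modulus $\sigma_g>0$. Tang and Toh \cite{TT} proved that the alternating direction method of multipliers (ADMM) \cite{GM} then converges for every sequence of penalty parameters with
\begin{equation}\label{TT}
\max\{\beta,\tau\beta_k\}\le\beta_{k+1}\le\beta_k\sqrt{1+(1-\epsilon)/\kappa_k},\qquad
\kappa_k=\beta_k\lambda_{\max}(C^\top C)/\sigma_g,
\end{equation}
where $\beta,\tau,\epsilon\in(0,1)$ and we omit their proximal terms. Any tuning heuristic, clipped to this interval, can run forever.

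Many solvers use one penalty for each constraint or each node of a network \cite{SYP,Xu,ZJ}, so that $\beta_k$ becomes a positive definite matrix $S_k$. We ask: \emph{may each constraint move in its own interval (\ref{TT}), and if not, what is the right interval for a penalty matrix?}

The general convergence theorems for penalty matrices force the matrices to settle down. They require eventual monotonicity \cite{KM} or summable relative changes \cite{HLHY,Xu}. The closest result without this requirement is due to Zaupa and Johansson \cite{ZJ}. They allow bounded diagonal updates every $K$ iterations, for $K$ large enough, on strongly convex quadratic programs whose constraint matrix has full row rank. Their proof uses that ADMM with a fixed penalty is a strict contraction on this class, which is not true for (\ref{prob}) in general. Xiao and Razaviyayn \cite{XR} allow non-summable changes of a scalar penalty without strong convexity, but they assume bounded iterates and estimate only the best residual.

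\subsection{Convergence analysis}
For a penalty matrix, put
\begin{equation}\label{kappa}
\kappa_k:=\lambda_{\max}(C^\top S_kC)/\sigma_g,
\end{equation}
and let $\kappa\ge\sup_k\kappa_k$. Our main result, Theorem~\ref{main}, is that ADMM with bounded and uniformly positive definite penalties converges whenever
\begin{equation}\label{intro}
\tau S_k\preceq S_{k+1}\preceq\rho S_k,\qquad 0<\tau\le1\le\rho,\qquad \rho/\tau<1+2/\kappa.
\end{equation}
The matrices need not be diagonal or commute. The width of the interval does not depend on the number of constraints or on the smallest penalty. If the matrix is updated only every $K$ iterations, it may change by any fixed factor below $1+K/(\kappa+3)$. A third rule needs no upper bound on the penalties and retains the accelerated rate $O(1/k^2)$.

The proof in \cite{TT} rescales the usual distance to a KKT solution by $\beta_k$, so that the multiplier error has a constant weight. For a matrix that weight is $S_k^{-1}$, and no rescaling makes it constant. We use an energy function that contains no distance to a solution. It consists of the value of the Lagrangian and a large multiple of the squared residual. Related merit functions are the Douglas--Rachford envelope \cite{PSB} and the monotone sequence of Davis and Yin \cite{DY}, both used with a small fixed scalar parameter. Our residual estimate is a variable metric form of the monotonicity proved by He and Yuan \cite{HY}.

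\subsection{Sharpness of the interval}
Both obvious extensions of (\ref{TT}) fail. Applied to each constraint separately, it permits divergence on a fixed problem with two constraints (Theorem~\ref{own}). Thus a large penalty on one constraint limits the speed of the others. Applied in the semidefinite order with $\kappa_k$ from (\ref{kappa}), it permits divergence because of its lower endpoint. This follows from Theorem~\ref{sharp}, which shows that the constant $2$ in (\ref{intro}) cannot be increased. The examples rest on parametric resonance, a classical phenomenon for Hill's equation \cite{MW}.

\subsection{Organization of the paper}
Section~\ref{alg} states the algorithm and Section~\ref{conv} proves its convergence. Section~\ref{neg} contains the counterexamples, Section~\ref{imp} comments on implementation, and Section~\ref{conc} concludes. The lemmas of Section~\ref{conv} are proved in the appendix.

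\section{Self-adaptive ADMM with a penalty matrix}\label{alg}
\subsection{Preliminaries}
We write $x=(y,z)$, $\|v\|_S^2=\<v,Sv\>$ and
$$\F(x):=f(y)+g(z),\qquad \A x:=By+Cz,\qquad \L(x,\lambda):=\F(x)+\<\lambda,\A x-b\>.$$
A KKT solution is a pair $(x^*,\lambda^*)$ with $0\in\partial_x\L(x^*,\lambda^*)$ and $\A x^*=b$. We assume that there is one, fix it, and put $\F^*:=\F(x^*)$. The dual gap
$$\D(\lambda):=\F^*-\inf_x\L(x,\lambda)=\F^*+f^*(-B^\top\lambda)+g^*(-C^\top\lambda)+\<b,\lambda\>$$
is closed, convex and nonnegative. Its zero set $\Lambda^*$ consists of those $\lambda$ for which $(x^*,\lambda)$ is a KKT solution. From (\ref{kappa}), for all vectors $v$ and $p$,
\begin{equation}\label{kap}
\|Cv\|_{S_k}^2\le\kappa_k\sigma_g\|v\|^2,\qquad \|C^\top S_kp\|^2\le\kappa_k\sigma_g\|p\|_{S_k}^2.
\end{equation}

\subsection{Algorithm statement}
\noindent{\bf Algorithm 1.} Choose $(z^1,\lambda^1)$, $\beta>0$ and a symmetric matrix $S_1\succeq\beta I$. For $k=1,2,\dots$:
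\begin{enumerate}
\item $y^{k+1}\in\arg\min_y\{f(y)+\<\lambda^k,By\>+\frac12\|By+Cz^k-b\|_{S_k}^2\}$.
\item $z^{k+1}\in\arg\min_z\{g(z)+\<\lambda^k,Cz\>+\frac12\|By^{k+1}+Cz-b\|_{S_k}^2\}$.
\item $\lambda^{k+1}=\lambda^k+S_k(By^{k+1}+Cz^{k+1}-b)$.
\item Choose a symmetric $S_{k+1}\succeq\beta I$ with $\tau_kS_k\preceq S_{k+1}\preceq\rho_kS_k$.
\end{enumerate}
As in \cite{TT}, the subproblems are assumed to be solvable. The choice in Step 4 may depend on the iterates in any way. The numbers $0<\tau_k\le1\le\rho_k$ follow one of three rules.
\begin{itemize}
\item[(R1)] $\rho_k=\rho$ and $\tau_k=\tau$, where $\rho/\tau<1+2/\kappa$.
\item[(R2)] $\rho_k=\tau_k=1$ unless $k$ is a multiple of a fixed integer $K$. In that case $\rho_k=1/\tau_k=\rho$, where $\rho<1+K/(\kappa+3)$.
\item[(R3)] $\rho_k=1/\tau_k=\sqrt{1+(1-\epsilon)/(\kappa_k+1)}$, where $\epsilon\in(0,1)$.
\end{itemize}
Rules (R1) and (R2) include the requirement that $\{S_k\}$ is bounded and $\kappa_k\le\kappa$ for all $k$. A cap $S_k\preceq\bar\beta I$ ensures this with $\kappa=\bar\beta\lambda_{\max}(C^\top C)/\sigma_g$. Rule (R3) needs no cap. It is the upper endpoint of (\ref{TT}), with $\kappa_k+1$ in place of $\kappa_k$, imposed in both directions.

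\section{Convergence rate analysis}\label{conv}
\subsection{Useful lemmas}
Define
\begin{gather*}
p_k:=By^{k+1}+Cz^k-b,\qquad d_k:=C(z^{k+1}-z^k),\qquad r_k:=p_k+d_k=\A x^{k+1}-b,\\
\nu^k:=\lambda^k+S_kp_k=\lambda^{k+1}-S_kd_k,\qquad R_k:=\|p_k\|_{S_k}.
\end{gather*}
The optimality conditions of Steps 1 and 2 are
\begin{equation}\label{opt}
-B^\top\nu^k\in\partial f(y^{k+1}),\qquad -C^\top\lambda^{k+1}\in\partial g(z^{k+1}).
\end{equation}
From now on $k\ge2$, so that also $-C^\top\lambda^k\in\partial g(z^k)$. Given weights $T_k>0$, our energy function is
\begin{equation}\label{V}
V_k:=\F^*-\L\big((y^{k+1},z^k),\lambda^k\big)+\frac{T_k}{2}R_k^2 .
\end{equation}
The first lemma is the main estimate. It holds for arbitrary $\rho_k$ and $\tau_k$.

\begin{lem}\label{onestep}
We have $\|r_k\|_{S_k}^2+\|d_k\|_{S_k}^2\le R_k^2$ and
$$2(V_k-V_{k+1})\ge\delta_k'\|r_k\|_{S_k}^2+\delta_k''\|d_k\|_{S_k}^2,$$
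where
$$\delta_k':=T_k+2-\rho_kT_{k+1},\qquad
\delta_k'':=T_k+\frac{2T_k+1}{\kappa_k}-\frac{(T_{k+1}+1)^2}{\tau_kT_{k+1}}.$$
\end{lem}

An increase of the penalty is paid for by the progress of the Lagrangian, which supplies the $2$ in $\delta_k'$. A decrease is paid for by strong convexity. The weights divide the budget between the two.

\begin{lem}\label{weights}
Under each of the three rules there are weights $T_k>\kappa_k$ and a constant $\delta>0$ such that
\begin{equation}\label{descent}
V_k-V_{k+1}\ge\frac{\delta}{4}R_k^2 .
\end{equation}
Under (R1) and (R2) the weights are bounded. Under (R3) we may take $T_k=2\kappa_k+2$ and $\delta=2\epsilon$, and then $T_{k+1}\le T_k+1$.
\end{lem}

We use these weights in the rest of the section. The next lemma compares $V_k$ with the dual gap.

\begin{lem}\label{sandwich}
For every $\lambda\in\R^m$,
\begin{gather}
\D(\nu^k)+\frac{T_k+2-\kappa_k}{2}R_k^2\le V_k\le\D(\lambda)+\<\lambda-\nu^k,p_k\>+\frac{T_k+2}{2}R_k^2,\label{sand}\\
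\sigma_g\|z^k-z^*\|^2\le4\D(\nu^k)+2\kappa_kR_k^2,\label{zbound}\\
-\<\lambda^*,r_k\>\le\F(x^{k+1})-\F^*\le-\<\nu^k,r_k\>+\<C^\top S_kd_k,z^*-z^{k+1}\>.\label{obj}
\end{gather}
\end{lem}

By (\ref{opt}), $(0,-C^\top S_kd_k)\in\partial_x\L(x^{k+1},\nu^k)$. Hence $\Res_k:=\|r_k\|+\|C^\top S_kd_k\|$ is a computable KKT residual of $(x^{k+1},\nu^k)$. By (\ref{kap}) and Lemma~\ref{onestep}, $\Res_k\le(\beta^{-1/2}+\sqrt{\kappa_k\sigma_g})R_k$. Under each rule $(T_k+2-\kappa_k)/(\kappa_k+1)$ is bounded away from zero, so
\begin{equation}\label{control}
\D(\nu^k)+(\kappa_k+1)R_k^2+\Res_k^2+\|z^k-z^*\|^2=O(V_k).
\end{equation}

Since $V_k$ does not measure the distance to $\lambda^*$, the usual Fej\'er argument is not available for the multipliers. We use a geometric lemma in its place. The proof adapts the mean width argument of Manselli and Pucci \cite{MP} to steps that are oblique to the separating hyperplanes.

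\begin{lem}\label{geom}
For $m\ge0$ and $c\ge1$ there is $\theta=\theta(m,c)\in(0,1]$ with the following property. For $0\le i<N$, let $X_i,n_i\in\R^m$, $E_i\in\R$ and $L_i>0$ satisfy $\|n_i\|\le1$ and, for $i<N-1$,
$$\|X_{i+1}-X_i\|+|E_{i+1}-E_i|\le cL_i.$$
Put $G(l,i):=L_l+\<n_l,X_i-X_l\>+E_l-E_i$. If $G(l,i)\le0$ whenever $l<i$, then $\max_{l,i}G(l,i)\ge\theta\sum_iL_i$.
\end{lem}

\subsection{Convergence of the iteration points}
\begin{theo}\label{main}
Assume (R1), or (R2), or (R3) with $\{S_k\}$ bounded. Then $\sum_kR_k<\infty$, and for some $\lambda^\infty\in\Lambda^*$,
$$(By^k,z^k,\lambda^k)\to(By^*,z^*,\lambda^\infty),\qquad \F(x^k)\to\F^*.$$
In particular, if $B$ has full column rank, then $(y^k,z^k,\lambda^k)$ converges to a KKT solution.
\end{theo}

\begin{proof}
Choose $\bar\beta$ and $U$ with $S_k\preceq\bar\beta I$ and $T_k+2\le2U$. By (\ref{descent}) and (\ref{sand}), $V_k$ is nonnegative and nonincreasing, and $R_k\to0$. We first prove that $\sum_kR_k<\infty$. If some $R_k=0$, then (\ref{sand}) with $\lambda=\lambda^*$ gives $V_k=0$, and all later $R_j$ vanish. So assume that all $R_k>0$.

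Let $k_0=2$, let $k_{i+1}$ be the first $k>k_i$ with $R_k\le R_{k_i}/2$, and let $s_i:=\sum_{k_i\le k<k_{i+1}}R_k$. By (\ref{descent}),
\begin{equation}\label{phase}
V_{k_i}-V_{k_{i+1}}\ge\frac\delta8R_{k_i}s_i.
\end{equation}
Define
$$X_i:=\nu^{k_i},\qquad n_i:=-\frac{\sqrt\beta\,p_{k_i}}{R_{k_i}},\qquad L_i:=\frac{\sqrt\beta\,\delta s_i}{8},\qquad E_i:=\sqrt\beta\,U\sum_{l<i}R_{k_l}.$$
Then $\|n_i\|\le1$, and $E_i$ increases from $0$ to a finite limit $E_\infty$. Each $\lambda\in\{\lambda^*,X_{l+1},X_{l+2},\dots\}$ has $\D(\lambda)\le V_{k_{l+1}}$. For such $\lambda$, (\ref{phase}) and the upper bound in (\ref{sand}) at $k=k_l$ give
\begin{equation}\label{cut}
L_l+\<n_l,\lambda-X_l\>\le E_{l+1}-E_l.
\end{equation}
Hence $G(l,i)\le E_{l+1}-E_i\le0$ for $l<i$. Moreover,
$$\|\nu^{k+1}-\nu^k\|=\|S_kd_k+S_{k+1}p_{k+1}\|\le\bar\beta^{1/2}(R_k+R_{k+1}),$$
so $\|X_{i+1}-X_i\|\le2\bar\beta^{1/2}s_i$. Also $E_{i+1}-E_i\le\sqrt\beta\,Us_i$. Thus Lemma~\ref{geom} applies for every $N$, with the same $c$ and $\theta$.

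The function $\phi(u):=\max\{0,\sup_l\<n_l,u\>\}$ is positively homogeneous and $1$-Lipschitz. By (\ref{cut}) with $\lambda=\lambda^*$,
$$G(l,i)\le E_\infty+\phi(X_i-\lambda^*)\quad\mbox{for all }l,i.$$
For fixed $l$, (\ref{cut}) shows that $\<n_l,X_i\>$ is bounded above in $i$. So $\phi$ vanishes at any limit of $(X_i-\lambda^*)/\|X_i-\lambda^*\|$ along which $\|X_i\|\to\infty$. By compactness of the unit sphere, there is $c_1$ with $\phi(X_i-\lambda^*)\le c_1+\frac{\theta}{2c}\|X_i-\lambda^*\|$ for all $i$. With $t_N:=\sum_{i<N}L_i$, Lemma~\ref{geom} now gives
$$\theta t_N\le E_\infty+c_1+\frac{\theta}{2c}\big(\|X_0-\lambda^*\|+ct_N\big).$$
So $t_N$ is bounded, which means that $\sum_kR_k<\infty$.

Both $\|\lambda^{k+1}-\lambda^k\|$ and $\|\nu^k-\lambda^k\|$ are at most $\bar\beta^{1/2}R_k$. Hence $\lambda^k$ and $\nu^k$ have a common limit $\lambda^\infty$. Then (\ref{sand}) with $\lambda=\lambda^*$ gives $V_k\to0$, and $\D(\lambda^\infty)=0$ because $\D$ is closed. By (\ref{control}), $z^k\to z^*$ and $r_k\to0$, so $By^k\to b-Cz^*=By^*$. Finally, (\ref{obj}) gives $\F(x^k)\to\F^*$.
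\end{proof}

\subsection{Nonergodic sublinear and accelerated rates}
All our rates come from one recursion. We may assume that every $V_k$ is positive, as otherwise $V_k$ is eventually zero. Let $\Delta_k:=\inf_{\lambda\in\Lambda^*}\|\nu^k-\lambda\|_{S_k^{-1}}$. By (\ref{sand}), $V_k\le\Delta_kR_k+\frac12(T_k+2)R_k^2$. Multiplying by $2V_k$ and using $2V_k\Delta_kR_k\le V_k^2+\Delta_k^2R_k^2$, we get $V_k^2\le(\Delta_k^2+(T_k+2)V_k)R_k^2$. With (\ref{descent}), this yields
\begin{equation}\label{rec}
\frac1{V_{k+1}}-\frac1{V_k}\ \ge\ \frac{V_k-V_{k+1}}{V_k^2}\ \ge\ \frac{\delta}{4(\Delta_k^2+(T_k+2)V_k)}.
\end{equation}

\begin{theo}\label{sub}
In the setting of Theorem~\ref{main}, the quantities $\D(\nu^k)$, $\|z^k-z^*\|^2$ and $\Res_k^2$ are $o(1/k)$. Moreover, $\min_{k\le j<2k}\Res_j=o(1/k)$.
\end{theo}

\begin{proof}
Here $\Delta_k\to0$, $V_k\to0$ and $T_k$ is bounded. So the right-hand side of (\ref{rec}) tends to infinity, and $V_k=o(1/k)$. Now use (\ref{control}) and $\sum_{j\ge k}R_j^2\le4V_k/\delta$.
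\end{proof}

The next theorem allows the penalties to be unbounded.

\begin{theo}\label{acc}
Assume (R3), and let $\Lambda^*$ be bounded. Then $z^k\to z^*$, $\Res_k\to0$ and $\F(x^k)\to\F^*$. If also $\liminf_k\lambda_{\min}(S_k)/k>0$ and $\limsup_k\kappa_k/k<\epsilon/8$, then
$$|\F(x^k)-\F^*|=O(1/k^2),\qquad \|\A x^k-b\|=O(1/k^2).$$
\end{theo}

\begin{proof}
A closed convex function with a nonempty bounded set of minimizers has bounded sublevel sets. Since $\D(\nu^k)\le V_2$, the sequence $\nu^k$ is bounded and $\Delta_k^2=O(1/\lambda_{\min}(S_k))$. As $T_k=O(k)$, summing (\ref{rec}) gives $V_k\to0$. The first claims follow from (\ref{control}) and (\ref{obj}).

Under the extra assumptions there are $c_2,\eta>0$ such that $\Delta_k^2\le c_2/k$ and $T_k+2\le(\epsilon/4-\eta)k$ for large $k$. If $k^2V_k\ge c_2/\eta$, then $\Delta_k^2\le\eta kV_k$. In this case (\ref{rec}) with $\delta=2\epsilon$ gives $V_{k+1}\le(1-2/k)V_k$, so $(k+1)^2V_{k+1}\le k^2V_k$. Otherwise $(k+1)^2V_{k+1}\le4c_2/\eta$. Therefore $V_k=O(k^{-2})$. Since $\kappa_k$ grows linearly, (\ref{control}) gives $R_k^2=O(k^{-3})$, and hence $\|r_k\|^2\le R_k^2/\lambda_{\min}(S_k)=O(k^{-4})$. The last term of (\ref{obj}) is $O(V_k)$ by (\ref{control}), which completes the proof.
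\end{proof}

For scalar penalties, the rate $O(1/k^2)$ is known for averaged iterates \cite{XuY,TT} and for methods with extra momentum steps \cite{TZ}. The point of Theorem~\ref{acc} is that acceleration survives when the shape of the penalty keeps changing. For example, it covers $S_k=c(k+k_0)M_k$ with $c$ small, $k_0$ large, $I\preceq M_k\preceq2I$ and $\|M_{k+1}-M_k\|\le1/(k+k_0)$. Such $M_k$ need not converge.

\subsection{Nonergodic linear convergence}
\begin{theo}\label{lin}
In the setting of Theorem~\ref{main}, suppose that $\dist(\lambda,\Lambda^*)^2\le c_0\D(\lambda)$ for some $c_0>0$ and all $\lambda$ near $\lambda^\infty$. Then $\Res_k$, $\|z^k-z^*\|$ and $\|\lambda^k-\lambda^\infty\|$ tend to zero R-linearly.
\end{theo}

\begin{proof}
For large $k$ we have $\Delta_k^2\le c_0V_k/\beta$. By (\ref{rec}), $V_{k+1}\le\big(1-\frac{\delta}{4(c_0/\beta+2U)}\big)V_k$. Now use (\ref{control}) and $\|\lambda^k-\lambda^\infty\|\le\bar\beta^{1/2}\sum_{j\ge k}R_j$.
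\end{proof}

The hypothesis holds if $\nabla g$ is Lipschitz and $C$ has full row rank, as assumed for the linear rate in \cite{TT}, because $\D$ is then strongly convex. It also holds, with no rank condition, if $f$ and $g$ are piecewise linear-quadratic. In that case $\D$ is convex and piecewise linear-quadratic \cite[Theorem 11.14]{RW}, and such a function grows at least quadratically near its set of minimizers \cite{Li}.

\section{Sharpness of the interval}\label{neg}
In this section we allow any step-length $\gamma>0$, so that Step 3 reads $\lambda^{k+1}=\lambda^k+\gamma S_kr_k$. This includes the range used in \cite{TT}. All the examples have the form
\begin{equation}\label{QP}
\min\Big\{\frac\sigma2\|z\|^2\ \Big|\ z-y=0,\ Mz=0,\ \ y,z\in\R^n\Big\},
\end{equation}
with $M$ symmetric and invertible. The only KKT solution is the origin. Let $S_k=\diag(A_k,D_k)$ and $\lambda^k=(\mu^k,\xi^k)$. Step 1 gives $y^{k+1}=z^k+A_k^{-1}\mu^k$, and then Steps 2 and 3 give
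\begin{equation}\label{linit}
A_k(z^{k+1}-z^k)=-M\xi^k-(\sigma I+MD_kM)z^{k+1},\qquad \xi^{k+1}-\xi^k=\gamma D_kMz^{k+1}.
\end{equation}
We say that ADMM \emph{diverges} if its iterates are unbounded for almost every starting point.

We use the following standard fact. Let $J(t)$ be a Lipschitz $2\pi$-periodic matrix function, and suppose that the period map of $\dot w=J(t)w$ has spectral radius greater than $1$. Let $h=2\pi/N$, and consider an $N$-periodic linear recursion
\begin{equation}\label{euler}
w^{k+1}=(I+hJ(kh)+O(h^2))w^k.
\end{equation}
By the convergence of Euler's method, its product over one period tends to the period map as $N\to\infty$. Hence, for large $N$, the starting points with bounded orbits form a proper subspace.

\subsection{One interval for each constraint}
\begin{theo}\label{own}
Consider $\min\{z^2/2\mid z-y=0,\ z=0\}$ with $y,z\in\R$. For all $\gamma>0$ and $0<\eta<\beta_0$, ADMM diverges for some periodic diagonal penalty whose first entry is constant and whose second entry stays in $[\beta_0-\eta,\beta_0+\eta]$. The first entry can be taken arbitrarily large.
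\end{theo}

\begin{proof}
Let $q(t):=1+2\varepsilon\sin2t-\varepsilon^2\cos^4t$, with $\varepsilon>0$ so small that $\beta_0|q-1|\le\eta$. Differentiating twice shows that
$$z(t)=\cos t\cdot\exp\Big(\varepsilon\int_0^t\cos^2s\,ds\Big)$$
solves $\ddot z+qz=0$. So the period map of this equation has the eigenvalue $e^{\pi\varepsilon}>1$. In (\ref{linit}) take $\sigma=M=1$, $A_k=\gamma\beta_0/h^2$ and $D_k=\beta_0q(kh)$. With $v^k:=h\xi^k/(\gamma\beta_0)$ we obtain
$$z^{k+1}-z^k=-hv^k+O(h^2)z^{k+1},\qquad v^{k+1}-v^k=hq(kh)z^{k+1}.$$
This has the form (\ref{euler}) for the system $\dot z=-v$, $\dot v=qz$, so ADMM diverges for large $N$.
\end{proof}

For $\beta_0>\beta$ and small $\eta$, each of the two entries satisfies (\ref{TT}). The theorem also rules out any narrower rule that lets one penalty range over a fixed interval regardless of the size of the other.

\subsection{The constant 2 is best possible}
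\begin{theo}\label{sharp}
Let $\gamma>0$, and let $a_+,a_->0$ satisfy $a_++a_->2$. There is a dimension $n$ such that, for arbitrarily large $\kappa$, ADMM diverges on an instance of (\ref{QP}) for some periodic positive definite penalties with $\max_k\kappa_k=\kappa$ and
\begin{equation}\label{ab}
(1+a_-/\kappa)^{-1}S_k\preceq S_{k+1}\preceq(1+a_+/\kappa)S_k.
\end{equation}
\end{theo}

If $a_++a_-<2$ and $\kappa$ is large, then (\ref{ab}) is a case of (R1). So for $\gamma=1$ the line $a_++a_-=2$ separates convergence from divergence. Taking $a_-=2$ and $a_+$ small shows that the fixed factor $\tau$ of (\ref{TT}) cannot be kept for matrices, however small the constant in the upper endpoint.

\begin{proof}
The idea is to raise the penalty along one rotating direction and lower it along another, in step with an oscillation of the iterates.

\emph{The penalties.} Choose $\alpha_\pm\in(0,a_\pm)$ with $\alpha:=\alpha_++\alpha_->2$. Choose an even $n=2s$ so large that $a_\pm':=\alpha_\pm+|\alpha_+-\alpha_-|/n<a_\pm$. Then choose a positive integer $\omega$ with $\alpha\omega/(\omega+s)>2$. For $j=1,\dots,s$ put
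$$\omega_{2j-1}=\omega_{2j}=\omega+j,\qquad \vartheta_{2j-1}(t)=(\omega+j)t,\qquad \vartheta_{2j}(t)=(\omega+j)t+\pi/2.$$
The vectors $u(t):=s^{-1/2}(\cos\vartheta_j)_{j\le n}$ and $v(t):=s^{-1/2}(\sin\vartheta_j)_{j\le n}$ have unit length. Hence
$$H(t):=\alpha_+uu^\top-\alpha_-vv^\top-\frac{\alpha_+-\alpha_-}{n}I$$
satisfies $-a_-'I\preceq H(t)\preceq a_+'I$. Its entries are
\begin{equation}\label{H}
H_{jl}=\frac\alpha n\cos(\vartheta_j+\vartheta_l)+\frac{\alpha_+-\alpha_-}{n}\big(\cos(\vartheta_j-\vartheta_l)-I_{jl}\big).
\end{equation}
They have mean zero, so $Y(t):=\int_0^tH$ is $2\pi$-periodic. Let $\Omega:=\diag(\omega_1,\dots,\omega_n)$ and $A(t):=I+\varepsilon Y(t)$, and take
$$\sigma=\varepsilon h,\qquad M=h\Omega,\qquad A_k=\gamma D_k=A(kh).$$

\emph{The interval.} We have $C^\top S_kC=A(kh)+O(h^2)$, so $\kappa:=\max_k\kappa_k=(1+O(\varepsilon+h))/(\varepsilon h)$. The eigenvalues of $A_{k+1}-A_k$ lie in $[-\varepsilon ha_-',\varepsilon ha_+']$, and $A_k=I+O(\varepsilon)$. As $a_\pm'<a_\pm$, condition (\ref{ab}) holds for all small $\varepsilon$ and $h$.

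\emph{Instability.} For fixed $\varepsilon$, the recursion (\ref{linit}) has the form (\ref{euler}) for the system
\begin{equation}\label{ode}
A(t)\dot z=-\Omega\xi-\varepsilon z,\qquad \dot\xi=A(t)\Omega z.
\end{equation}
In terms of $\zeta:=z+i\xi$, this reads
$$\dot\zeta=i\Omega\zeta+\varepsilon\Big(iY\Omega\bar\zeta-\frac{\zeta+\bar\zeta}{2}\Big)+O(\varepsilon^2\|\zeta\|).$$
The $2\pi$-periodic substitution $\zeta_j=e^{i\vartheta_j}\chi_j$ gives
$$\dot\chi_j=\varepsilon\Big(\sum_liY_{jl}e^{-i(\vartheta_j+\vartheta_l)}\omega_l\bar\chi_l-\frac{\chi_j+e^{-2i\vartheta_j}\bar\chi_j}{2}\Big)+O(\varepsilon^2\|\chi\|).$$
The period map is therefore $I+2\pi\varepsilon\mathcal M+O(\varepsilon^2)$, where the real-linear map $\mathcal M$ is the time average of the bracket. By (\ref{H}), the only part of $Y_{jl}$ with frequency $\omega_j+\omega_l$ is $\frac{\alpha\sin(\vartheta_j+\vartheta_l)}{n(\omega_j+\omega_l)}$. Thus
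$$\mathcal M\chi=\Gamma\bar\chi-\frac12\chi,\qquad \Gamma_{jl}=\frac{\alpha}{2n}\cdot\frac{\omega_l}{\omega_j+\omega_l}.$$
The matrix $\Gamma$ has positive entries, and each row sum is at least $\frac{\alpha\omega}{4(\omega+s)}>\frac12$. So its Perron eigenvalue exceeds $\frac12$. The Perron eigenvector is real, and hence $\mathcal M$ has a positive eigenvalue. By continuity of eigenvalues, the period map of (\ref{ode}) has spectral radius greater than $1$ for all small $\varepsilon>0$. Fix such an $\varepsilon$ and let $N\to\infty$. Then $\kappa\to\infty$, and ADMM diverges for all large $N$.
\end{proof}

\begin{rem}\label{diagrem}
Two variants follow from the same proof.

First, take $a_+=a_-=a>1$, let $N$ be a multiple of $K$, and sample $A(t)$ only every $K$ steps. The form (\ref{euler}) is unchanged, and each jump is within the factor $1+aK/\kappa$. So the numerator $K$ in (R2) cannot be replaced by a larger number.

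Second, the order $1/\kappa$ is necessary even for diagonal penalties. Take $n=1$, $\omega_1=1$, $\vartheta_1=t$ and $H=a'\,{\rm sign}(\cos2t)$. Integration by parts shows that $\Gamma$ is half the mean of $He^{-2it}$, that is, $\Gamma=a'/\pi$. So diagonal penalties satisfying (\ref{ab}) can diverge as soon as $a_+=a_->\pi/2$.
\end{rem}

\section{Practical implementation}\label{imp}
\subsection{Strategies for updating $S_k$}
Suppose that $S_k=\diag(\beta_1^k,\dots,\beta_m^k)$ has entries in $[\beta,\bar\beta]$ and that some heuristic proposes new entries. Project the $i$th proposal onto
$$\big[\max\{\beta,\tau_k\beta_i^k\},\ \min\{\bar\beta,\rho_k\beta_i^k\}\big].$$
Theorem~\ref{main} then applies. Under (R1) and (R2), with $\kappa=\bar\beta\lambda_{\max}(C^\top C)/\sigma_g$, the constraints share only constants fixed in advance. A distributed solver needs no extra communication.

Rule (R2) suits solvers that must refactorize a matrix after each update. If $K>(\bar\beta/\beta-1)(\kappa+3)$, then every proposal between $\beta I$ and $\bar\beta I$ can be accepted. This waiting time is linear in the size of the jump, while that of \cite[Theorem 4.4]{ZJ} is logarithmic on the quadratic programs treated there. Ours applies to every problem (\ref{prob}), including those on which ADMM converges only sublinearly.

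\subsection{Proximal terms and the order of the blocks}
A term $\frac12\|z-z^k\|_{Q_k}^2$ with $Q_k\succ0$ may be added in Step 2. To see this, append to the $y$-block a variable $z'$ with zero cost, and impose $z-z'=0$ with penalty $Q_k$. Eliminating $z'$ as in (\ref{linit}) produces exactly this term. So our results apply when $\diag(S_k,Q_k)$ obeys Step 4 with $\kappa_k=\lambda_{\max}(C^\top S_kC+Q_k)/\sigma_g$.

Some solvers, including that of \cite{ZJ}, update the strongly convex block first. The same rules work for this order. The proof is in the appendix.

\begin{prop}\label{order}
Suppose that $f$, instead of $g$, is strongly convex with modulus $\sigma_f>0$, and that $B\ne0$. Define $\kappa_k:=\lambda_{\max}(B^\top S_kB)/\sigma_f$. Under (R1), or (R2), or (R3) with $\{S_k\}$ bounded, $(y^k,Cz^k,\lambda^k)\to(y^*,Cz^*,\lambda^\infty)$ for some $\lambda^\infty\in\Lambda^*$.
\end{prop}

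\section{Conclusion}\label{conc}
On semi-strongly convex problems, a penalty matrix may be adapted forever. In contrast to the scalar case, the largest penalty limits the speed of all the others, and decreases must be limited as well as increases. The sharp total allowance per iteration is $2/\kappa$ to leading order. Two questions remain open. Our convergence proofs use unit step-length and no proximal term in $y$, whereas \cite{TT} allows longer steps and such a term. Also, for diagonal penalties with $a_+=a_-$, we know only that the critical value of $a_++a_-$ lies between $2$ and $\pi$.

\appendix
\section{Proof details}
\subsection{Proof of Lemma~\ref{onestep}}
\begin{proof}
We drop the subscript $k$ and write $+$ for the subscript $k+1$. Put
$$\ell:=\L\big((y^{k+1},z^k),\lambda^k\big),\qquad q:=B(y^{k+1}-y^{k+2})=r-p_+,\qquad Z:=\sigma_g\|z^{k+1}-z^k\|^2.$$
By (\ref{opt}) and the strong monotonicity of $\partial g$, we have $-\<Sr,d\>\ge Z$. Hence
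\begin{equation}\label{A1}
R^2=\|r-d\|_S^2\ge\|r\|_S^2+\|d\|_S^2+2Z,
\end{equation}
which proves the first claim. Since $\nu^{k+1}-\nu^k=Sd+S_+p_+$, the monotonicity of $\partial f$ gives $\<Sd+S_+p_+,q\>\ge0$. Hence
\begin{equation}\label{A2}
R_+^2=\|r\|_{S_+}^2-2\<S_+p_+,q\>-\|q\|_{S_+}^2\le\|r\|_{S_+}^2+2\<Sd,q\>-\|q\|_{S_+}^2.
\end{equation}
The subgradient inequalities at $y^{k+1}$ and $z^k$ are
$$f(y^{k+2})-f(y^{k+1})\ge\<\nu^k,q\>,\qquad g(z^{k+1})-g(z^k)\ge-\<\lambda^k,d\>+Z/2.$$
They give
\begin{equation}\label{A3}
\ell_+-\ell\ge\<\nu^k,q\>-\<\lambda^k,d\>+\frac Z2+\<\lambda^{k+1},r-q\>-\<\lambda^k,p\>=\|r\|_S^2-\<Sd,q\>+\frac Z2.
\end{equation}
Now $2(V-V_+)=2(\ell_+-\ell)+TR^2-T_+R_+^2$. By (\ref{A1})--(\ref{A3}),
\begin{align}
2(V-V_+)\ge{}&(T+2)\|r\|_S^2-T_+\|r\|_{S_+}^2+T\|d\|_S^2+(2T+1)Z\notag\\
&+T_+\|q\|_{S_+}^2-2(T_++1)\<Sd,q\>.\label{A4}
\end{align}
In the first line we use $S_+\preceq\rho_kS$ and $Z\ge\|d\|_S^2/\kappa_k$. Since $S_+\succeq\tau_kS$, completing the square shows that the second line is at least $-\frac{(T_++1)^2}{\tau_kT_+}\|d\|_S^2$.
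\end{proof}

\subsection{Proof of Lemma~\ref{weights}}
\begin{proof}
Since $R_k^2\le2\|r_k\|_{S_k}^2+2\|d_k\|_{S_k}^2$, it suffices to find weights with $\delta_k',\delta_k''\ge\delta>0$.

\emph{Rule (R1).} Choose $\rho'$ with $\rho<\rho'<\tau(1+2/\kappa)$, and let $T_k=T:=2/(\rho'-1)$. Then $T>\kappa$ and $\delta_k'=(\rho'-\rho)T>0$. Since $1/\tau<(1+2/\kappa)T/(T+2)$,
\begin{equation}\label{A5}
\frac{(T+1)^2}{\tau T}<\Big(1+\frac2\kappa\Big)\Big(T+\frac1{T+2}\Big)=T+\frac{2T}\kappa+\frac{\kappa+2}{\kappa(T+2)}<T+\frac{2T+1}{\kappa}.
\end{equation}
As $\kappa_k\le\kappa$, this bounds $\delta_k''$ below by a positive constant.

\emph{Rule (R2).} Choose $\epsilon\in(0,1)$ with $(1-\epsilon)K\ge(\rho-1)(\kappa+3)$. Let $T:=2\kappa+2$ and $T_k:=T+2(1-\epsilon)j$, where $j\in\{0,\dots,K-1\}$ is the remainder of $k-1$ modulo $K$. Then $(2T_k+1)/\kappa_k\ge4+1/T$. If $K$ does not divide $k$, then $T_{k+1}=T_k+2-2\epsilon$, so $\delta_k'=2\epsilon$ and $\delta_k''\ge2\epsilon$. If $K$ divides $k$, then $T_{k+1}=T$ and $T_k+2\ge2\epsilon+T+(\rho-1)(T+4)$. So $\delta_k'\ge2\epsilon$, and
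$$\delta_k''\ge T_k+4+1/T-\rho(T+2+1/T)\ge2\epsilon+(\rho-1)(2-1/T)\ge2\epsilon.$$

\emph{Rule (R3).} With $T_k=2\kappa_k+2$ we have $\rho_k^2T_k=T_k+2-2\epsilon$ and $\rho_k\le1+1/T_k$. Since $\kappa_{k+1}\le\rho_k\kappa_k$, we get $T_{k+1}\le\rho_kT_k\le T_k+1$ and $\delta_k'\ge2\epsilon$. The function $(t+1)^2/t$ increases for $t\ge1$, so
$$\frac{\rho_k(T_{k+1}+1)^2}{T_{k+1}}\le\rho_k^2T_k+2\rho_k+\frac1{T_k}\le T_k+4-2\epsilon+\frac3{T_k}.$$
As $(2T_k+1)/\kappa_k=4+5/\kappa_k$, it follows that $\delta_k''\ge2\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{sandwich}}
\begin{proof}
Let $\hat x:=(y^{k+1},z^k)$. Since $\L(\hat x,\nu^k)=\L(\hat x,\lambda^k)+R_k^2$,
$$V_k=\F^*-\L(\hat x,\nu^k)+\frac{T_k+2}2R_k^2.$$
The upper bound in (\ref{sand}) follows from $\D(\lambda)\ge\F^*-\L(\hat x,\lambda)$.

By (\ref{opt}), $(0,C^\top S_kp_k)\in\partial_x\L(\hat x,\nu^k)$. Let $\tilde z$ minimize $g(z)+\<\nu^k,Cz\>$, so that $(y^{k+1},\tilde z)$ minimizes $\L(\cdot,\nu^k)$. Strong convexity and (\ref{kap}) give
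$$\L(\hat x,\nu^k)-\inf_x\L(x,\nu^k)\le\frac{\kappa_k}2R_k^2,\qquad \sigma_g\|z^k-\tilde z\|^2\le\kappa_kR_k^2.$$
The first inequality gives the lower bound in (\ref{sand}). The second gives (\ref{zbound}), because
$$\D(\nu^k)=\L(x^*,\nu^k)-\inf_x\L(x,\nu^k)\ge\frac{\sigma_g}2\|z^*-\tilde z\|^2.$$
The left inequality in (\ref{obj}) is $\L(x^{k+1},\lambda^*)\ge\F^*$. The right one is the subgradient inequality for $(0,-C^\top S_kd_k)\in\partial_x\L(x^{k+1},\nu^k)$, evaluated at $x^*$.
\end{proof}

\subsection{Proof of Lemma~\ref{geom}}
\begin{proof}
We use induction on $m$. If $m=0$, then $E_{l+1}-E_l\ge L_l$, so $G(N-1,0)\ge\sum_iL_i$ and we can take $\theta=1$. Let $m\ge1$, $\theta':=\theta(m-1,3c)$ and $\eta:=\theta'/(4c)$. For a set $J$ of consecutive indices, write $L(J):=\sum_{i\in J}L_i$ and $G(J):=\max_{l,i\in J}G(l,i)$. Let $G_*>0$ be the maximum of $G$ over all indices. Call $J$ \emph{flat} if there are a unit vector $e$ and $a\in[-1,1]$ with $|\<n_l,e\>-a|\le\eta$ for all $l\in J$.

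\medskip
\noindent{\bf Fact 1.} If $J$ is flat, then $G(J)\ge\theta'L(J)/2$.

\smallskip
Let $t_i:=\sum_{l<i}L_l$. For $i\in J$, project $X_i$ and $n_i$ onto $e^\perp$, and replace $E_i$ by $E_i-a\<e,X_i\>+\eta ct_i$. The new data satisfy the step bound with $3c$, and $G$ becomes
$$G'(l,i)=G(l,i)+(a-\<n_l,e\>)\<e,X_i-X_l\>-\eta c(t_i-t_l).$$
The middle term is at most $\eta c|t_i-t_l|$. So $G'(l,i)\le0$ for $l<i$, and $G'\le G+2\eta cL(J)$ on $J\times J$. The induction hypothesis gives $\theta'L(J)\le G(J)+\theta'L(J)/2$, which proves Fact 1.

Starting from the left, cut $\{0,\dots,N-1\}$ into blocks, ending each block as soon as it is not flat. A flat remainder, possibly empty, is left over.

\medskip
\noindent{\bf Fact 2.} There is $v=v(m,c)>0$ such that each block $J$ has an index $i_J\in J$ and a subset $O_J$ of the unit ball, of volume at least $v$, with this property: every $u\in O_J$ is a convex combination $\sum_{l\in J}w_ln_l$ with $\sum_lw_lG(l,i_J)\ge\theta'L(J)/8$.

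\smallskip
Let $j$ be the last index of $J$. Then $J\setminus\{j\}$ is nonempty and flat, and $G(j,j)=L_j$. So Fact 1 gives $l_J,i_J\in J$ with $G(l_J,i_J)\ge\theta'L(J)/4$. The step bound gives $G(l,i_J)\ge-cL(J)$ for all $l\in J$. As $J$ is not flat, we can select $m+1$ of the vectors $n_l$, $l\in J$, each at distance more than $\eta$ from the affine hull of those selected before. Hence $H_J:={\rm conv}\{n_l:l\in J\}$ has volume at least $\eta^m/m!$. With $w:=\theta'/(16c)$, take $O_J:=(1-w)n_{l_J}+wH_J$ and $v:=(w\eta)^m/m!$. Since $(1-w)\theta'/4-wc\ge\theta'/8$, Fact 2 follows.

Let $\psi_l(X):=E_l+L_l+\<n_l,X-X_l\>$, so that $G(l,i)=\psi_l(X_i)-E_i$. Let $\mathcal K$ be the convex hull of all the points $(X_i,E_i)$. For $0\le j\le N$ define
$$W_j(u):=\max_{(X,E)\in\mathcal K}\Big\{\<u,X\>-\max\{E,\psi_0(X),\dots,\psi_{j-1}(X)\}\Big\}.$$
Then $W_j$ is nonincreasing in $j$. Since $\psi_l(X)-E\le G_*$ on $\mathcal K$, we also have $W_0-W_N\le G_*$.

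Consider a block $J=\{j,\dots,j'-1\}$ and $u=\sum_lw_ln_l\in O_J$. Since $G(l,i_J)\le0$ for $l<j$, we have $W_j(u)\ge\<u,X_{i_J}\>-E_{i_J}$. The function $\<u,X\>-\sum_lw_l\psi_l(X)$ does not depend on $X$, and its value bounds $W_{j'}(u)$ from above. Evaluating it at $X_{i_J}$, we get
$$W_j(u)-W_{j'}(u)\ge\sum_lw_lG(l,i_J)\ge\theta'L(J)/8.$$
Integrate $W_j-W_{j'}\ge0$ over the unit ball, whose volume is at most $2^m$, and sum over the blocks. This gives $\frac{v\theta'}8\sum_JL(J)\le2^mG_*$. By Fact 1, the remainder contributes at most $2G_*/\theta'$ to $\sum_iL_i$. Hence $\sum_iL_i\le(2^{m+3}/v+2)G_*/\theta'$.
\end{proof}

\subsection{Proof of Proposition~\ref{order}}
\begin{proof}
In the proof of Lemma~\ref{onestep} we now take $Z=0$. Put $Z':=\sigma_f\|y^{k+2}-y^{k+1}\|^2\ge\|q\|_{S_+}^2/\kappa_{k+1}$. Strong convexity of $f$ improves (\ref{A2}) by $2Z'$ and (\ref{A3}) by $Z'/2$. This adds $(2T_++1)Z'$ to the right-hand side of (\ref{A4}). So Lemma~\ref{onestep} holds with the same $\delta_k'$ and with
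$$\delta_k''=T_k-\frac{(T_{k+1}+1)^2}{\tau_k\big(T_{k+1}+(2T_{k+1}+1)/\kappa_{k+1}\big)}.$$
We keep the weights of Lemma~\ref{weights}. Under (R1), (\ref{A5}) bounds $\delta_k''$ below by a positive constant. Under (R2) and (R3) we have $\kappa_{k+1}\le(T_{k+1}-2)/2$, so the bracket in the denominator is at least $(T_{k+1}+1)^2/(T_{k+1}-2)$. Then $\delta_k''\ge T_k-\rho_k(T_{k+1}-2)\ge\delta_k'$. Thus (\ref{descent}) holds in all cases.

Since $(-B^\top S_kp_k,0)\in\partial_x\L(\hat x,\lambda^k)$, the proof of Lemma~\ref{sandwich}, with $\lambda^k$ in place of $\nu^k$ and the blocks exchanged, gives
\begin{gather*}
\D(\lambda^k)+\frac{T_k-\kappa_k}2R_k^2\le V_k\le\D(\lambda)+\<\lambda-\lambda^k,p_k\>+\frac{T_k}2R_k^2,\\
\sigma_f\|y^{k+1}-y^*\|^2\le4\D(\lambda^k)+2\kappa_kR_k^2.
\end{gather*}
As $T_k>\kappa_k$, the proof of Theorem~\ref{main} applies with $X_i:=\lambda^{k_i}$. It gives $\sum_kR_k<\infty$, $V_k\to0$ and $\lambda^k\to\lambda^\infty\in\Lambda^*$. The last display then gives $y^k\to y^*$, and $p_k\to0$ gives $Cz^k\to Cz^*$.
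\end{proof}

\end{document}
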